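# One Conflict Suffices: ABox Abduction under AR Semantics Is Ackermann-Complete for Non-Recursive Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abductive hypothesis is a set of assertions whose addition to a knowledge base makes a missing entailment hold. If the knowledge base is inconsistent and AR semantics is used, the entailment has to hold in every repair. We study flat hypotheses that are restricted to given concept and role names but may introduce fresh individuals. For every first-order TBox (without unique names) and every observation that is rewritable into a union of conjunctive queries, we show that there are only finitely many subset-minimal hypotheses up to renaming. Our bound on their size is Ackermannian, and this is unavoidable: deciding existence of a hypothesis is Ackermann-complete for non-recursive $\mathcal{EL}_\bot$ TBoxes. Hardness holds for atomic observations and ABoxes with a single conflict of two assertions. For DL-Lite$_{\mathcal R}$ and unions of conjunctive queries, the problem is only $\Sigma_3^p$-complete.

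## 1 Introduction

When a description logic knowledge base (KB) fails to entail an expected fact, ABox abduction explains the failure by a set of assertions that would make the fact follow. Such a *hypothesis* is usually confined to a signature of abducible names, and it often has to mention objects that the KB does not know. Under classical semantics, these *fresh individuals* are well understood. Existence of a hypothesis is NP-complete for DL-Lite with unions of conjunctive queries (UCQs) [6]. For $\mathcal{EL}_\bot$ it is ExpTime-complete, and hypotheses of exponential size suffice [14]. For first-order rewritable ontologies, finitely many representative hypotheses can be computed [7].

Real data is frequently inconsistent with the TBox. Repair semantics then evaluate a query over the maximal consistent subsets of the ABox. AR semantics requires it to hold in all of them [15], and brave semantics in at least one [4]. Missing answers under such semantics have been explained through the assertions that block them [3, 16], and through abduction under IAR semantics, which uses the intersection of the repairs [8].

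Haak, Koopmann, Mahmood and Turhan [11] introduced abduction under brave and AR semantics, and later gave an almost complete complexity classification for DL-Lite and $\mathcal{EL}_\bot$ [12, 13]. Their results concern atomic observations and hypotheses over a given set of individuals, and they stay within the second level of the polynomial hierarchy. They ask whether inconsistency causes a further blow-up once fresh individuals are admitted [11]. In [13] they suggest that the cost of classical abduction would dominate, since a KB has only exponentially many repairs.

In this paper we show that under AR semantics the blow-up is Ackermannian even without recursion in the TBox. The reason is that the assertions added for one repair create new repairs, which need further assertions in turn.

We first prove (in Section 4) that this process can be stopped whenever the observation has *bounded width*, meaning that its minimal supports involve boundedly many individuals. This covers all UCQ-rewritable observations, and it needs no bound on the size of conflicts. Every hypothesis then contains one of at most Ackermannian size.

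We then prove (in Section 5) a matching lower bound for non-recursive $\mathcal{EL}_\bot$. With a consistent ABox, AR abduction is classical abduction, and width $w$ calls for at most $w$ fresh individuals. With one conflict, existence becomes Ackermann-complete. In data complexity, the problem is primitive recursive for each fixed non-recursive TBox, and every primitive recursive language reduces to it for a suitable such TBox. Finally, the binary conflicts of DL-Lite prevent the blow-up, even for UCQ observations.

Some of our tools have precedents. Picking one support for each repair was used for atomic observations in DL-Lite in [12, Lemma 18]. Our kernels and petals are modelled on sunflowers [9], and the termination argument is a controlled lexicographic descent as in [10]. The lower bound follows the familiar plan of building an Ackermannian budget and running a counter machine within it [20]. The new parts are the shrinking of hypotheses and the use of repairs to enforce the budget.

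## 2 Preliminaries

We use standard description logic notation [1]. An ABox is a finite set of flat assertions $A(b)$ and $r(b,c)$.

### 2.1 The Logics Considered

$\mathcal{EL}_\bot$ concepts are built from concept names, $\top$ and $\bot$ using $\sqcap$ and $\exists r$. An $\mathcal{EL}_\bot$ TBox is *non-recursive* if every left-hand side contains a concept or role name and the following graph is acyclic: it has an edge from each name on the left of an inclusion to each name on its right. Such a TBox translates into non-recursive existential rules and negative constraints.

DL-Lite stands for DL-Lite$_{\mathrm{core}}$ or DL-Lite$_{\mathcal R}$ [5]. In Section 4, a TBox may be any finite set of first-order sentences. We do not assume unique names, which makes no difference for $\mathcal{EL}_\bot$ and DL-Lite.

An ABox $S$ is *consistent* if $\langle\mathcal T,S\rangle$ has a model, where $\mathcal T$ is the TBox at hand. We will use the following fact.

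> **(H)** If a map $h$ on individuals fixes those in $\mathcal T$, and $h(S)$ is contained in a consistent ABox, then $S$ is consistent.

To see this, take a model of the latter ABox and reinterpret each $y$ as $h(y)$.

### 2.2 Repair Semantics

A *repair* of an ABox is a maximal consistent subset, and a *conflict* is a minimal inconsistent subset. For a Boolean query $q$, we write $\langle\mathcal T,\mathcal A\rangle\models_{\mathrm{AR}}q$ if $\langle\mathcal T,\mathcal R\rangle\models q$ for all repairs $\mathcal R$ of $\mathcal A$. A *support* of $q$ is a consistent ABox $P$ with $\langle\mathcal T,P\rangle\models q$.

### 2.3 Ackermannian Complexity

Following [19], let $F_0(n)=n+1$, $F_{k+1}(n)=F_k^{\,n+1}(n)$ and $F_\omega(n)=F_{n+1}(n)$, where exponents denote iteration. The class $\mathsf{Ack}$ consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. It is unchanged by an elementary overhead in running time. Hardness refers to primitive recursive many-one reductions, and no $\mathsf{Ack}$-hard problem is primitive recursive.

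## 3 ABox Abduction with Fresh Individuals

We combine the hypotheses of [11] with the signature restrictions of [14].

**Definition 1.** An *abduction problem* consists of a KB $\langle\mathcal T,\mathcal A\rangle$, a Boolean UCQ $q$ (the *observation*) and a finite set $\Sigma$ of concept and role names. An *AR-hypothesis* is an ABox $\mathcal H$ whose concept and role names are in $\Sigma$ and that satisfies $\langle\mathcal T,\mathcal A\cup\mathcal H\rangle\models_{\mathrm{AR}}q$. Individuals in $\mathcal T$, $\mathcal A$ or $q$ are *named*, and all others are *fresh*. The *existence problem* asks whether there is an AR-hypothesis.

As in [11], a hypothesis need not be consistent. That paper also assumes that the KB is inconsistent and does not AR-entail $q$. Our upper bounds do not need this promise, and our lower bounds satisfy it.

**Definition 2.** The observation $q$ has *width at most $w$* w.r.t. $\mathcal T$ if every support of $q$ contains a support with at most $w$ individuals.

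If $q$ has a UCQ rewriting that is correct on consistent ABoxes, its width is at most the largest number of terms in a disjunct. For linear, non-recursive and sticky existential rules, every UCQ has a rewriting whose disjuncts are of at most exponential size [2]. This includes non-recursive $\mathcal{EL}_\bot$.

If $\mathcal A$ is consistent, an AR-hypothesis exists exactly if a classical one does, because $\mathcal A$ extends to a repair of $\mathcal A\cup\mathcal H$. Otherwise, the repairs of $\mathcal A$ cannot be treated separately.

**Example 3.** Let $\mathcal A=\{I_0(a),I_1(a)\}$, $\Sigma=\{r_0,r_1\}$, $q=\bigvee_{c\in\{0,1\}}\exists y\,(I_c(a)\wedge r_c(a,y))$ and
$$\mathcal T=\{I_0\sqsubseteq\neg I_1,\quad I_0\sqsubseteq\neg\exists r_1,\quad I_1\sqsubseteq\neg\exists r_0,\quad \exists r_0^-\sqsubseteq\neg\exists r_1^-\}.$$
The repair $\{I_c(a)\}$ has the classical hypothesis $\{r_c(a,y_c)\}$. Let $\mathcal H$ be the union of these two sets. If $y_0\ne y_1$, then $\mathcal H$ is itself a repair of $\mathcal A\cup\mathcal H$ and does not entail $q$. If $y_0=y_1$, then $\mathcal H$ is an AR-hypothesis. Its internal conflict is what removes the unwanted repair.

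| TBox | Observation | Existence | Smallest hypotheses |
|---|---|---|---|
| DL-Lite | UCQ | $\Sigma_3^p$-complete | at most exponential |
| non-recursive $\mathcal{EL}_\bot$ | atomic or UCQ | $\mathsf{Ack}$-complete | Ackermannian |
| linear, non-recursive or sticky rules with negative constraints | UCQ | $\mathsf{Ack}$-complete | Ackermannian |

*Table 1. Combined complexity and worst-case size for AR-hypotheses with fresh individuals.*

## 4 Size of Hypotheses

Fix an abduction problem of width at most $w\ge1$ and an AR-hypothesis $\mathcal H$. Let $N$ be the set of named individuals. Let $\sigma\geq 1$ bound the number of concept and role names in $\mathcal A$ and $\Sigma$, and put
$$n=(|N|+w)^w\cdot2^{\sigma w^2}.$$
We will select a few supports in $\mathcal A\cup\mathcal H$ so that each of the others can be imitated by a selected one.

Let $z_1,\dots,z_w$ be new individuals, called *variables*. A *template* is a support $\tau$ over the names in $\mathcal A$ and $\Sigma$ that uses at most $w$ individuals, all from $N\cup\{z_1,\dots,z_w\}$. There are at most $n$ templates. A *match* of $\tau$ is an injective map $\mu$ from its variables to fresh individuals with $\mu(\tau)\subseteq\mathcal A\cup\mathcal H$. Every such $\mu(\tau)$ is a support, and every repair of $\mathcal A\cup\mathcal H$ contains one.

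A *kernel* is a pair $K=(\tau,\kappa)$, where $\kappa$ is a restriction of a match of $\tau$. The variables of $\tau$ outside the domain of $\kappa$ are *open*, and their number is the *rank* of $K$. A *cover* is a set $\mathfrak C$ of kernels such that every match of every template $\tau$ extends $\kappa$ for some $(\tau,\kappa)\in\mathfrak C$.

A *realisation* of $\mathfrak C$ chooses a match $\mu_K\supseteq\kappa$ of $\tau$ for each $K=(\tau,\kappa)\in\mathfrak C$. The *petal* of $K$ is the image of its open variables under $\mu_K$. We call $K$ *isolated* if its petal is disjoint from
$$U_K=\bigcup_{K'\neq K}\operatorname{range}(\mu_{K'}).$$

**Lemma 4.** *There is a cover with at most $F_{2w+2}(n)$ kernels that has a realisation in which all kernels are isolated.*

*Proof.* Start with the cover of all kernels $(\tau,\emptyset)$ such that $\tau$ has a match. Given a cover $\mathfrak C$, take a realisation with as many isolated kernels as possible. Suppose that $K=(\tau,\kappa)$ is not isolated. Then it has positive rank.

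Every match $\mu\supseteq\kappa$ of $\tau$ sends some open variable into $U_K$. Otherwise, we could use $\mu$ in place of $\mu_K$ and make $K$ isolated. Every isolated $K'$ would stay isolated: its petal avoids the range of $\kappa$ as before, and it lies in $U_K$, so it avoids the new petal. This contradicts the choice of the realisation.

We therefore obtain a new cover if we replace $K$ by all kernels $(\tau,\kappa\cup\{z\mapsto u\})$ with $z$ open and $u\in U_K$. There are at most $w^2|\mathfrak C|$ of them, and their rank is one less than that of $K$. Thus, if $|\mathfrak C|\le y$ and $y\ge w^2+1$, the new cover has size at most $y^2\le F_2(y)$.

**Claim.** *Let $y\ge w^2+1$. A sequence of replacements that starts from at most $y$ kernels, and replaces only kernels of rank at most $j$, is finite. All its covers have size at most $F_{2j+2}(y)$.*

For $j=0$ there are no replacements. For $j\ge1$, no kernel of rank $j$ is created, so at most $y$ such kernels are replaced. The sequence splits into at most $y+1$ blocks, each consisting of at most one replacement of rank $j$ followed by replacements of lower rank. By induction, each block is finite and raises a size bound $y'$ to at most $F_{2j}(F_2(y'))\le F_{2j+1}(y')$. This gives the bound $F_{2j+1}^{\,y+1}(y)=F_{2j+2}(y)$ and proves the claim.

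Since $n\ge w^2+1$, the claim applies with $y=n$ and $j=w$. The process only stops when all kernels are isolated. ∎

**Theorem 5.** *Let $\mathcal T$ be a first-order TBox and let $q$ have width at most $w$. Every AR-hypothesis contains an AR-hypothesis with at most $w\cdot F_{2w+2}(n)$ fresh individuals. In particular, there are only finitely many subset-minimal AR-hypotheses up to renaming of fresh individuals.*

*Proof.* Take the cover $\mathfrak C$ and the realisation from Lemma 4. Let $\mathcal H'$ be the intersection of $\mathcal H$ with the union of the sets $\mu_K(\tau)$ for $K=(\tau,\kappa)\in\mathfrak C$. It satisfies the size bound, and $\mathcal A\cup\mathcal H'$ contains every $\mu_K(\tau)$.

Let $\mathcal R'$ be a repair of $\mathcal A\cup\mathcal H'$, and extend it to a repair $\mathcal R$ of $\mathcal A\cup\mathcal H$. Then $\mu(\tau)\subseteq\mathcal R$ for some template $\tau$ and match $\mu$. Choose $K=(\tau,\kappa)\in\mathfrak C$ with $\kappa\subseteq\mu$.

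Let $h$ send $\mu_K(z)$ to $\mu(z)$ for each open variable $z$, and fix all other individuals. Since $\mu_K$ is injective, $h$ is well defined and $h(\mu_K(\tau))=\mu(\tau)$. Since $K$ is isolated, no assertion of $\mathcal R'\setminus\mu_K(\tau)$ mentions the petal of $K$, so $h$ fixes these assertions. Hence
$$h(\mathcal R'\cup\mu_K(\tau))\subseteq\mathcal R.$$
By (H), $\mathcal R'\cup\mu_K(\tau)$ is consistent. By maximality, $\mathcal R'$ contains the support $\mu_K(\tau)$. ∎

The proof also works for predicates of higher arity. For arity at most $\rho$, where $\rho\geq2$, replace $w^2$ by $w^\rho$ in the definition of $n$.

Suppose that a width bound is known and that consistency and entailment of $q$ are decidable. Then all subset-minimal AR-hypotheses can be computed, up to renaming, by exhaustive search. This also decides existence under additional requirements that are decidable, inherited by subsets and invariant under renaming, such as being conflict-confining [11].

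## 5 Existence Problem

We now show that Ackermannian growth does occur. We first compile a language of tests into abduction problems with one conflict. We then use tests to enforce rules at individuals that can be addressed from a root $a$. The rules force a long chain of individuals, on which we run a machine.

### 5.1 Tests — Reducing to a Single Conflict

A *positive concept* is an $\mathcal{EL}_\bot$ concept that may also use $\sqcup$. We write $C^S$ for its extension when the ABox $S$ is read as an interpretation.

Positive concepts will only occur on left-hand sides of inclusions. There, each $C_1\sqcup C_2$ stands for a new non-abducible name $Z$ with $C_1\sqsubseteq Z$ and $C_2\sqsubseteq Z$.

Fix $m\ge1$. The concept names $X_i^c$ with $0\le i\le m$ and $c\in\{0,1\}$ are called *bits*. Let $\mathcal T_0=\{X_i^0\sqcap X_i^1\sqsubseteq\bot\mid 0\le i\le m\}$.

**Definition 6.** A *test* is a triple $(B,E,C)$ of positive concepts. An ABox $S$ is *$E$-admissible* if it is consistent with $\mathcal T_0$ and $a\notin E^S$. An *$E$-repair* of $\mathcal B$ is a maximal $E$-admissible subset of $\mathcal B$. The ABox $\mathcal B$ *passes* the test if $a\in B^S$ implies $a\in C^S$ for all its $E$-repairs $S$.

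Let $\Theta$ be a finite set of tests $\theta=(B_\theta,E_\theta,C_\theta)$, let $\mathcal A_0$ be an ABox without bits, and let $\Sigma_0$ be a signature. Take new concept names $I_0,I_1,W_0,W_1,O,G$ and $M_\theta$, and abbreviate $W=W_0\sqcap W_1$. Let $\mathcal T$ consist of $\mathcal T_0$ and the following inclusions, for $c\in\{0,1\}$ and distinct $\theta,\theta'\in\Theta$:
$$\begin{array}{lll}
I_0\sqcap I_1\sqsubseteq\bot, & I_c\sqcap W_{1-c}\sqsubseteq\bot, & I_c\sqcap W_c\sqsubseteq G,\\[2pt]
W\sqcap M_\theta\sqcap M_{\theta'}\sqsubseteq\bot,\quad & W\sqcap M_\theta\sqcap E_\theta\sqsubseteq\bot, & W\sqcap M_\theta\sqcap O\sqcap B_\theta\sqsubseteq\bot,\\[2pt]
W\sqcap O\sqsubseteq G, & W\sqcap M_\theta\sqcap C_\theta\sqsubseteq G.\quad
\end{array}$$
Let $\mathcal A=\mathcal A_0\cup\{I_0(a),I_1(a),O(a)\}\cup\{M_\theta(a)\mid\theta\in\Theta\}$ and $\Sigma=\Sigma_0\cup\{W_0,W_1\}$. The observation is $G(a)$. The only conflict of $\mathcal A$ is $\{I_0(a),I_1(a)\}$, and no repair of $\mathcal A$ entails $G(a)$.

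**Lemma 7.** *(1) If $\mathcal H_0$ is an ABox over $\Sigma_0$ and $\mathcal A_0\cup\mathcal H_0$ passes all tests, then $\mathcal H_0\cup\{W_0(a),W_1(a)\}$ is an AR-hypothesis.*

*(2) If $\mathcal H$ is an AR-hypothesis and $\mathcal H_0$ is its restriction to $\Sigma_0$, then $\mathcal A_0\cup\mathcal H_0$ passes all tests.*

*Proof.* Write $\mathcal B=\mathcal A_0\cup\mathcal H_0$.

For (1): Let $\mathcal R$ be a repair. If $I_c(a)\in\mathcal R$, then $I_{1-c}(a)$ and $W_{1-c}(a)$ are absent. By maximality $W_c(a)\in\mathcal R$, so $G(a)$ follows.

If neither $I_0(a)$ nor $I_1(a)$ is present, maximality implies that both $W_0(a)$ and $W_1(a)$ are. We are done if $O(a)\in\mathcal R$. Otherwise $O(a)$ cannot be added, so for some $\theta$ we have $M_\theta(a)\in\mathcal R$ and $a\in B_\theta^S$, where $S=\mathcal R\cap\mathcal B$. No other $M_{\theta'}(a)$ is present, and so maximality of $\mathcal R$ makes $S$ an $E_\theta$-repair of $\mathcal B$. Hence $a\in C_\theta^S$, and $G(a)$ follows.

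For (2): A repair that contains $I_c(a)$ omits $W_{1-c}(a)$, so it can only entail $G(a)$ through $W_c(a)$. Thus $\mathcal H$ contains $W_0(a)$ and $W_1(a)$.

Let $S$ be an $E_\theta$-repair of $\mathcal B$ with $a\in B_\theta^S$. Then $\mathcal R=S\cup\{M_\theta(a)\}\cup(\mathcal H\setminus\mathcal H_0)$ is consistent. Adding $I_c(a)$, $O(a)$, another $M_{\theta'}(a)$ or an assertion of $\mathcal B\setminus S$ makes it inconsistent. So $\mathcal R$ is a repair and entails $G(a)$, which requires $a\in C_\theta^S$. ∎

### 5.2 Rules — Addressing Individuals

Fix $\ell\ge2$ and individuals $e_0,\dots,e_\ell$. We use a concept name $D$ and role names $t,s,r_0,\dots,r_m$. From now on, $\mathcal B$ is an ABox whose $t$- and $D$-assertions are exactly $t(a,e_j)$ and $D(e_j)$ for $j\le\ell$. Put
$$E_0=\exists t.D,\qquad V=X_0^0\sqcup X_0^1,\qquad \langle r\rangle C=\exists r.(V\sqcap C).$$

An individual is *visible* if it is in $V^{\mathcal B}$. It is *full* if $\mathcal B$ asserts all bits $X_i^c$ for it. A repair can freely choose the bit values of a full individual. The difficulty is that a hypothesis may also contain individuals that are not full.

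For a word $u$ of role names, $\langle u\rangle C$ and $\exists u.C$ denote the nested concepts. For the empty word $\varepsilon$, both equal $C$. For a finite union $U=u_1+\dots+u_j$ of words, $\langle U\rangle C$ is the disjunction of the $\langle u_i\rangle C$. We write $U(x)$ for the set of endpoints of paths in $\mathcal B$ that start in $x$, spell a word of $U$, and pass only through visible individuals after $x$. This notation extends to sets of starting points.

**Rules.** A *rule* $B\Rightarrow C$ consists of two positive concepts that mention neither $t$, nor $D$, nor a bit of index $i\ge1$. A *colouring* $\chi$ chooses for each visible $y$ one assertion $X_0^{\chi(y)}(y)\in\mathcal B$. The ABox $\mathcal B_\chi$ results from deleting the other bit assertions of index $0$. The rule *holds at $x$* if $x\in B^{\mathcal B_\chi}$ implies $x\in C^{\mathcal B_\chi}$ for all $\chi$. Every $E_0$-repair of $\mathcal B$ agrees with some $\mathcal B_\chi$ on all names allowed in rules.

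Let $J$ be a concept allowed in rules that uses bits only through $V$. The *equation* $J:U\equiv U'$ stands for the four rules
$$J\sqcap\langle U\rangle X_0^c\Rightarrow\langle U'\rangle X_0^c,\qquad J\sqcap\langle U'\rangle X_0^c\Rightarrow\langle U\rangle X_0^c\qquad(c\in\{0,1\}).$$
We omit $J$ if it is $\top$. These rules hold at $x$ whenever $x\notin J^{\mathcal B}$ or $U(x)=U'(x)$.

**Levels.** For $0\le k\le m$, define concepts $[k]C$ by
$$[m]C=\exists t.C,\qquad [k-1]C=[k]\langle r_k\rangle(X_k^1\sqcap C).$$
To *impose $B\Rightarrow C$ at level $k$* means to add the test $([k]B,\,E_0,\,[k]C)$. At levels $m$ and $0$ we always impose
$$\top\Rightarrow\exists s.\top,\qquad \exists s.X_0^0\sqcap\exists s.X_0^1\Rightarrow\bot.\tag{R1}$$
For $(k,u)\in\{(m,\varepsilon),(m,s),(0,s)\}$ and $c\in\{0,1\}$, we also add the *filling test*
$$\Big([k]\exists u.\top,\quad E_0\sqcup\exists\,t\,r_m\cdots r_{k+1}\,u.\bigsqcup_{i\le m}X_i^{1-c},\quad [k]\exists u.(X_0^c\sqcap\dots\sqcap X_m^c)\Big).$$

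An individual $x$ is *$k$-selectable* if there is a sequence $x_m,\dots,x_k=x$ such that $x_m\in\{e_0,\dots,e_\ell\}$ and, for $k<j\le m$,

- $x_{j-1}\in r_j(x_j)$, and
- all members of $r_j(x_j)$ are full.

**Lemma 8.** *Suppose that $\mathcal B$ passes the filling tests and the tests of all imposed rules. Let $x$ be $k$-selectable.*

1. *Every rule imposed at level $k$ holds at $x$.*
2. *The individual $x$ is full.*
3. *If $k\in\{0,m\}$, then $s(x)=\{y\}$ for a full $y$.*
4. *If $J:U\equiv U'$ is imposed at level $k$, $x\in J^{\mathcal B}$, and one of $U(x)$ and $U'(x)$ has only full members, then $U(x)=U'(x)$.*

*Proof.* Let $x_m,\dots,x_k$ witness selectability. Let $S_x\subseteq\mathcal B$ consist of

- $t(a,x_m)$, and $D(e_j)$ for all $j\le\ell$ with $e_j\ne x_m$;
- for $k<j\le m$, the assertions $r_j(x_j,x_{j-1})$ and $X_j^1(x_{j-1})$, and $X_j^0(y)$ for all $y\in r_j(x_j)\setminus\{x_{j-1}\}$.

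Consider an $E_0$-admissible $S$ with $S_x\subseteq S\subseteq\mathcal B$ and $x_j\in V^S$ for $k\le j<m$. Its only $t$-assertion is $t(a,x_m)$. Moreover, $x_{j-1}$ is the only $r_j$-successor of $x_j$ in $(V\sqcap X_j^1)^S$. Hence, for every positive concept $C$,
$$a\in([k]C)^S\iff x\in C^S.\tag{$*$}$$

For (1): Given $\chi$, add all assertions $X_0^{\chi(y)}(y)$ to $S_x$. The result is $E_0$-admissible, so it extends to an $E_0$-repair $S$. This repair agrees with $\mathcal B_\chi$ on the names allowed in rules. Now apply the test of the rule and $(*)$.

For (2): If $k<m$, this holds by definition. If $k=m$, then $S_x$ contains no bits, so it is admissible for the filling test with parameters $(m,\varepsilon)$ and $c$. Extend it to a repair for that test. By $(*)$, this repair contains $X_i^c(x)$ for all $i$. This holds for both values of $c$.

For (3): By (1) and (R1), $\mathcal B$ contains some $s(x,y')$. We show that for each $c$, the individual $x$ has an $s$-successor $y_c$ carrying all the bits $X_0^c,\dots,X_m^c$. If $y'$ is full, take $y_c=y'$. Otherwise, let
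$$S'=S_x\cup\{X_0^0(x_j)\mid k\le j<m\}\cup\{s(x,y')\}.$$
This subset of $\mathcal B$ has exactly one assertion for each of the roles $t,r_m,\dots,r_{k+1},s$. So its only path from $a$ spelling this word ends in $y'$. It asserts bits only for full individuals, and hence none for $y'$. Thus $S'$ is admissible for the filling test with parameters $(k,s)$ and $c$. Extending it to a repair for that test and applying $(*)$ yields $y_c$.

There are no distinct $y,\tilde y\in s(x)$ with $X_0^0(y),X_0^1(\tilde y)\in\mathcal B$, since some colouring would then violate the second rule of (R1). Hence $y_0=y_1$, and this individual is full. Any other member of $s(x)$ is visible and would form such a pair with it.

For (4): Say that all members of $U'(x)$ are full, and suppose $y\in U(x)\setminus U'(x)$. Then $y$ is visible, by (2) if $y=x$. So $X_0^c(y)\in\mathcal B$ for some $c$. Colour $y$ with $c$ and all members of $U'(x)$ with $1-c$. This violates the equation at $x$, contradicting (1).

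Thus $U(x)\subseteq U'(x)$. Now $U(x)$ has only full members, and the symmetric argument gives equality. ∎

### 5.3 Non-Recursive $\mathcal{EL}_\bot$ — Counting to Ackermann

Item 4 of Lemma 8 transfers fullness from one side of an equation to the other. This lets us follow the recursion
$$f_0(n)=n+1,\qquad f_k(0)=2,\qquad f_k(n+1)=f_{k-1}(f_k(n))\qquad(k\ge1).$$
Each $f_k$ is strictly increasing, and $n<f_k(n)\le f_{k+1}(n)=f_k^{\,n}(2)$. Moreover,
$$F_k(n)\le f_{2k}(n)\quad\text{for }n\ge2.\tag{1}$$
Indeed, $F_0=f_0$. Using $f_{2k+2}(n-1)\ge f_2(n-1)=2n$, induction gives
$$F_{k+1}(n)\le f_{2k}^{\,n+1}(n)\le f_{2k}^{\,2n-1}(2)=f_{2k+1}(2n-1)\le f_{2k+2}(n).$$

**Machines.** A *machine* $\mathfrak M$ is a deterministic finite automaton with a fixed number $d$ of two-way heads on the read-only tape $\triangleright\,v\,\square\square\cdots$, where $v\in\{0,1\}^*$ is the input. Write $\lambda(j)$ for the symbol at position $j$, so that $\lambda(0)=\triangleright$. All heads start at position $0$ and never move left from it.

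The transition function is total. We write its transitions as $(z,\gamma_1,\dots,\gamma_d)\mapsto(z',o_1,\dots,o_d)$, where $o_i\in\{p,\varepsilon,s\}$ means left, stay or right. There are states $\mathrm{init}$ and $\mathrm{rej}$, and the machine *rejects* when it is in state $\mathrm{rej}$. Heads can serve as counters, so for a suitable fixed $d$ these machines simulate Turing machines with elementary overhead [17].

**The reduction.** Given $\mathfrak M$, $m$ and $v$, let $\ell=|v|+2$. Define
$$n_m=\ell,\qquad n_{k-1}=f_k(n_k)\quad(1\le k\le m),$$
so that $n_0\ge f_m(\ell)$. We use further role names $p,h_1,\dots,h_d$ and concept names $L_\gamma$ for tape symbols and $Q_z$ for states. Let
$$\mathcal A_0=\{t(a,e_j),\,D(e_j),\,L_{\lambda(j)}(e_j)\mid j\le\ell\}\cup\{s(e_j,e_{j+1})\mid j<\ell\}.$$
The signature $\Sigma_0$ contains all names used in the tests except $t$ and $D$.

The tests are the filling tests, those of (R1), and those of the following rules. At each level $k$ with $1\le k\le m$, we impose
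$$L_\triangleright:\ r_k\equiv\varepsilon+s+ss,\qquad s\,r_k\equiv r_k\,r_{k-1}.\tag{R2}$$
At level $0$, for $1\le i\le d$, we impose
$$r_0\equiv\varepsilon+s,\qquad s\,p\equiv\varepsilon,\qquad L_\square\Rightarrow\langle s\rangle L_\square,\qquad\langle s\rangle L_\triangleright\Rightarrow\bot,\tag{R3}$$
$$L_\triangleright\Rightarrow Q_{\mathrm{init}},\qquad L_\triangleright:\ h_i\equiv\varepsilon,\qquad Q_{\mathrm{rej}}\Rightarrow\bot.\tag{R4}$$
For each transition, let $J=Q_z\sqcap\langle h_1\rangle L_{\gamma_1}\sqcap\dots\sqcap\langle h_d\rangle L_{\gamma_d}$. At level $0$ we also impose
$$J\Rightarrow\langle s\rangle Q_{z'},\qquad J:\ s\,h_i\equiv h_i\,o_i\quad(1\le i\le d).\tag{R5}$$

**Lemma 9.** *Let $\mathcal H_0$ be an ABox over $\Sigma_0$ such that $\mathcal B=\mathcal A_0\cup\mathcal H_0$ passes all tests. Then $\mathcal H_0$ mentions more than $n_0$ individuals, and $\mathfrak M$ does not reject $v$ within $n_0$ steps.*

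*Proof.* The individuals $e_0,\dots,e_\ell$ are $m$-selectable. By Lemma 8 they are full, and $s(e_j)=\{e_{j+1}\}$ for $j<\ell$.

We continue this sequence: if $e_n$ is defined and $s(e_n)=\{y\}$ for a full $y$, then $e_{n+1}=y$. All defined $e_n$ are full. Write $\Delta_n=\{e_0,\dots,e_n\}$.

**Claim.** *If $e_0,\dots,e_n$ are defined and $k$-selectable, then $e_0,\dots,e_{f_k(n)}$ are defined and $r_k(\Delta_n)=\Delta_{f_k(n)}$.*

We use induction on $k$. For $k=0$, Lemma 8(3) shows that $e_{n+1}$ is defined. Lemma 8(4) and (R3) then give $r_0(e_j)=\{e_j,e_{j+1}\}$ for $j\le n$.

For $k\ge1$, we show by induction on $j\le n$ that $\Delta_{f_k(j)}$ is defined and equals $r_k(e_j)$. For $j=0$, apply Lemma 8(4) to the first equation of (R2), whose right-hand side evaluates to $\Delta_2$.

Suppose the statement holds for $j<n$. As $e_j$ is $k$-selectable and all members of $r_k(e_j)=\Delta_{f_k(j)}$ are full, these members are $(k-1)$-selectable. The claim for $k-1$ yields
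$$(r_k\,r_{k-1})(e_j)=r_{k-1}(\Delta_{f_k(j)})=\Delta_{f_k(j+1)}.$$
This set has only full members. By Lemma 8(4) and the second equation of (R2), it equals $(s\,r_k)(e_j)=r_k(e_{j+1})$. This proves the claim.

Applying the claim for $k=m,\dots,1$ shows that all members of $\Delta_{n_{k-1}}$ are $(k-1)$-selectable. So $e_0,\dots,e_{n_0}$ are $0$-selectable, and $e_{n_0+1}$ is defined.

For $n\le n_0$, (R3) gives $p(e_{n+1})=\{e_n\}$. Together with $\mathcal A_0$, it also gives $L_{\lambda(n)}(e_n)\in\mathcal B$.

If $e_i=e_j$ with $i<j\le n_0$, applying $p$ repeatedly gives $e_0=e_{j-i}$. Then the last rule of (R3) fails at $e_{j-i-1}$. So $e_0,\dots,e_{n_0}$ are distinct. They all occur in $\mathcal H_0$, because they carry bits.

Finally, let $\mathfrak M$ be in state $z$ with head positions $j_1,\dots,j_d$ at time $n\le n_0$. We show by induction on $n$ that
$$Q_z(e_n)\in\mathcal B\quad\text{and}\quad h_i(e_n)=\{e_{j_i}\}\ \text{ for all }i.$$
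For $n=0$, this follows from (R4) and Lemma 8. For the step, note that $j_i\le n$, so $e_n$ satisfies the concept $J$ of the transition taken. The set $(h_i\,o_i)(e_n)$ consists of the full individual for the next position of head $i$. Lemma 8(1) and (4), applied to (R5), give the statement for $n+1$.

By the last rule of (R4), none of these states is $\mathrm{rej}$. ∎

**Lemma 10.** *If $\mathfrak M$ does not reject $v$ within $n_0$ steps, then $\mathcal A_0\cup\mathcal H_0$ passes all tests for some ABox $\mathcal H_0$ over $\Sigma_0$.*

*Proof.* Take distinct individuals $e_0,\dots,e_{n_0+1}$ that extend the given ones. Let $\mathcal H_0$ contain the following assertions, as far as all indices are at most $n_0+1$:

- all bits for every $e_n$;
- $s(e_n,e_{n+1})$, $p(e_{n+1},e_n)$ and $L_{\lambda(n)}(e_n)$;
- $r_0(e_n,e_n)$ and $r_0(e_n,e_{n+1})$;
- $r_k(e_n,e_j)$ for $k\ge1$ and $j\le f_k(n)$;
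- $Q_z(e_n)$ and $h_i(e_n,e_{j_i})$, where $(z,j_1,\dots,j_d)$ is the configuration at time $n$.

Every rule holds at every $e_n$ with $n\le n_0$. For the second equation of (R2), both sides evaluate to the set of all $e_j$ with $j\le\min\{f_k(n+1),n_0+1\}$. The other rules hold directly by construction and by the assumption on $\mathfrak M$.

Consider the test of a rule $B\Rightarrow C$ at level $k$, and an $E_0$-repair $S$ with $a\in([k]B)^S$. The witnessing path spells $t\,r_m\cdots r_{k+1}$, so it ends in some $e_n$ with $n\le n_k\le n_0$. The rule holds there, and the same path witnesses $a\in([k]C)^S$.

Now consider a filling test with parameters $(k,u)$ and $c$, and a repair $S$ for it. Let $a\in([k]\exists u.\top)^S$ be witnessed by a path ending in $y$. By admissibility, $S$ contains no $X_i^{1-c}(y)$. The middle concept of the test does not mention $X_i^c$, so adding $X_i^c(y)$ preserves admissibility. By maximality, $S$ contains all these assertions, and the test is passed. ∎

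**Theorem 11.** *For non-recursive $\mathcal{EL}_\bot$ TBoxes, the following hold.*

1. *The existence problem for AR-hypotheses is $\mathsf{Ack}$-complete.*
2. *For fixed $\mathcal T$, $\Sigma$ and $q$, it is primitive recursive. Conversely, every primitive recursive language reduces to it in polynomial time for some fixed $\mathcal T$, $\Sigma$ and $q$.*
3. *For all $k\ge1$ and $\ell\ge2$, there is an abduction problem of size polynomial in $k+\ell$ and width at most $2k+4$ that has AR-hypotheses, each with more than $F_k(\ell)$ individuals.*

*All lower bounds hold for an atomic observation and ABoxes whose only conflict consists of two assertions.*

*Proof.* *Membership:* The width is at most exponential in the input. By Theorem 5, it suffices to try all ABoxes with at most $w\cdot F_{2w+2}(n)$ fresh individuals. This takes time elementary in that bound, so the problem is in $\mathsf{Ack}$. If $\mathcal T$ and $q$ are fixed, then $w$ is constant and the running time is primitive recursive.

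*Hardness:* Apply the construction of Section 5.1 to the tests above. The resulting TBox is non-recursive, since its right-hand sides are $\bot$, $G$ and the names for disjunctions. The TBox and the signature depend only on $\mathfrak M$ and $m$. The whole problem is constructed in time polynomial in $|\mathfrak M|+m+|v|$.

By Lemmata 7, 9 and 10, an AR-hypothesis exists if and only if $\mathfrak M$ does not reject $v$ within $n_0$ steps. For $m=2k$, inequality (1) gives $n_0\ge F_k(|v|+2)$.

Every language in $\mathsf{Ack}$ is decided by some machine within $F_k(|v|+2)$ steps, where $k$ is a primitive recursive function of $|v|$. For a primitive recursive language, $k$ can be taken constant. This proves (1) and (2).

For (3), use a machine that never rejects and an input of length $\ell-2$. Lemma 9 gives the size bound. Each $C_\theta$ is witnessed by a path from $a$ of length at most $m+3$, so the width is at most $m+4$. ∎

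**Corollary 12.** *For UCQ observations, existence of AR-hypotheses is $\mathsf{Ack}$-complete for each of linear, non-recursive and sticky existential rules together with negative constraints. Hardness holds for negative constraints alone, over unary and binary predicates.*

*Proof.* Membership follows as above, using the width bounds of [2]. For hardness, multiply out the disjunctions in our TBox instead of naming them. The inclusions with right-hand side $\bot$ become negative constraints. The left-hand sides of the inclusions for $G$, evaluated at $a$, become the observation. This is an elementary transformation. ∎

### 5.4 DL-Lite — Exploiting Binary Conflicts

The lower bound uses conflicts that run along paths, which DL-Lite cannot express. We use the following facts about DL-Lite$_{\mathcal R}$ [5]:

- A conflict has at most two assertions, and if it has two, they share an individual.
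- Every support of a UCQ $q$ contains a support with at most $|q|$ assertions.
- Consistency is in P, and UCQ entailment is in NP.

Below, $\rho$ ranges over the role names in $\Sigma$ and their inverses, and $r^-(b,y)$ means $r(y,b)$.

A *sketch* consists of a finite set $C$ of individuals, including the named ones, and an ABox $\mathcal G$ over $\Sigma$. Each assertion of $\mathcal G$ is of one of two kinds:

- a *core* assertion, which has all its individuals in $C$;
- a *stub* $\rho(b,y)$ with $b\in C$ and $y\notin C$, where $y$ occurs nowhere else in $\mathcal G$.

There is at most one stub for each pair $(\rho,b)$. A support $P$ with at most $|q|$ assertions *fits* the sketch if

- its core assertions are in $\mathcal A\cup\mathcal G$, and its other assertions are over $\Sigma$;
- its individuals outside $C$ do not occur in $\mathcal G$;
- for each $\rho(b,y)\in P$ with $b\in C$ and $y\notin C$, there is a stub for $(\rho,b)$.

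The sketch is *good* if for every consistent $S\subseteq\mathcal A\cup\mathcal G$ there is a fitting $P$ such that $S\cup P$ is consistent.

**Lemma 13.** *If a DL-Lite abduction problem has an AR-hypothesis, then it has a good sketch of polynomial size. Conversely, every good sketch yields an AR-hypothesis of size at most exponential in the size of the sketch and the problem.*

*Proof.* For the second statement, take one copy of each fitting support up to renaming outside $C$, with the copies pairwise disjoint outside $C$. Let $\mathcal H$ consist of their non-core assertions and the core assertions of $\mathcal G$.

Let $\mathcal R$ be a repair of $\mathcal A\cup\mathcal H$. Let $S$ contain the core assertions of $\mathcal R$, and the stub for $(\rho,b)$ whenever $\mathcal R$ contains some $\rho(b,y)$ with $b\in C$ and $y\notin C$. By (H), $S$ is consistent. So $S\cup P$ is consistent for one of the copies $P$.

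Suppose that $\mathcal R\cup P$ contains a conflict $\{\alpha,\beta\}$, with $\alpha\in\mathcal R\setminus P$ and $\beta\in P$. The individuals of $\alpha$ outside $C$ do not occur in $P$, so $\alpha$ shares an individual of $C$ with $\beta$. Then either $\alpha\in S$, or renaming the other individual of $\alpha$ turns it into a stub of $S$. Both cases make $S\cup P$ inconsistent. Hence $\mathcal R\cup P$ is consistent, and $P\subseteq\mathcal R$ by maximality.

For the first statement, let $\mathcal H$ be an AR-hypothesis. Let $\mathcal F$ be a maximal consistent set of those assertions of $\mathcal H$ that mention no named individual. Delete from $\mathcal H$ every assertion that is inconsistent with $\mathcal F$.

Conflicts have size at most two, and $\mathcal F$ shares no individual with $\mathcal A$. So every repair of the reduced $\mathcal A\cup\mathcal H$ contains $\mathcal F$, and is therefore a repair of the original. We may thus assume that all assertions of $\mathcal H$ without named individuals lie in every repair.

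Let $K$ be the number of pairs $(\rho,b)$ with $b$ named. Initially, let $C$ be the set of named individuals. While for some such pair the set $\{y\notin C\mid\rho(b,y)\in\mathcal H\}$ is non-empty and has fewer than $K$ members, add it to $C$. Each pair is used at most once, so at most $K^2$ individuals are added. Let $\mathcal G$ consist of the core assertions of $\mathcal H$, and a stub for each $(\rho,b)$ such that $b\in C$ and $\rho(b,y)\in\mathcal H$ for some $y\notin C$.

Let $S\subseteq\mathcal A\cup\mathcal G$ be consistent. It has at most $K$ stubs at named individuals. We can map these to assertions of $\mathcal H$ with pairwise distinct ends outside $C$. Together with the core assertions of $S$, the images form an isomorphic copy of a subset of $S$. Extend this copy to a repair $\mathcal R$ of $\mathcal A\cup\mathcal H$.

The remaining stubs of $S$ map to assertions of $\mathcal H$ without named individuals, and these lie in $\mathcal R$. So $S$ maps into $\mathcal R$ by a map that fixes $C$. Take a support in $\mathcal R$ with at most $|q|$ assertions, and rename its individuals outside $C$ to new ones. The result $P$ fits, and $S\cup P$ maps into $\mathcal R$. By (H), the sketch is good. ∎

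**Theorem 14.** *For DL-Lite and UCQ observations, the existence problem for AR-hypotheses is $\Sigma_3^p$-complete. Hardness holds for a fixed DL-Lite$_{\mathrm{core}}$ TBox and conjunctive queries.*

*Proof.* *Membership:* Guess a sketch of polynomial size, branch universally over $S$, and guess $P$ together with a certificate that it entails $q$. This is correct by Lemma 13.

*Hardness:* Let $\exists X\forall Y\exists Z\,\varphi$ be given, with $\varphi$ in 3-CNF and $X,Y$ non-empty. Let $\mathcal T=\{\mathit{Tr}\sqsubseteq\neg\mathit{Fa}\}$ and $\Sigma=\{\mathit{Tr},\mathit{Fa}\}$. We read off truth values using Schaerf's case-distinction pattern [18]. All variables of $q$ are existentially quantified.

- For $x\in X\cup Y$, the ABox contains $\mathit{Tr}(x^0)$, $g_x(x^0,x^1)$, $g_x(x^1,x^2)$ and $\mathit{Fa}(x^2)$. The query contains $\mathit{Tr}(u_x)$, $g_x(u_x,u'_x)$ and $\mathit{Fa}(u'_x)$.
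- For $x\in Y$, the ABox also contains $\mathit{Tr}(x^1)$ and $\mathit{Fa}(x^1)$.
- For each clause $c$, each assignment $\beta$ to its variables that satisfies it, and each variable $x$ of $c$, the ABox contains $o_{c,x}(c_\beta,x^{\beta(x)})$. The query contains $o_{c,x}(u_c,u_x)$.

Consider a consistent ABox that extends a repair of $\mathcal A$ by assertions over $\Sigma$. For $x\in X\cup Y$, a match of $q$ must send $u_x$ to $x^1$ if $\mathit{Tr}(x^1)$ is present, and to $x^0$ if $\mathit{Fa}(x^1)$ is present. If neither is present, there is no match. So $q$ is entailed exactly if the ABox encodes an assignment to $X\cup Y$ that extends to a model of $\varphi$.

A witnessing assignment to $X$ therefore gives an AR-hypothesis. Conversely, given an AR-hypothesis $\mathcal H$, extend a repair of $\mathcal A$ to a repair of $\mathcal A\cup\mathcal H$. It encodes an assignment to $X$. Changing its choices for $Y$ always produces another repair, so this assignment witnesses the formula. ∎

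## 6 Conclusion and Future Work

**Summary.** For observations of bounded width, abduction with fresh individuals under AR semantics has finitely many subset-minimal solutions up to renaming. For non-recursive $\mathcal{EL}_\bot$, existence is Ackermann-complete, and a single conflict in the data suffices for hardness. In this setting, the additional blow-up asked about in [11] thus exceeds every primitive recursive bound. DL-Lite avoids it, even for UCQ observations.

**Future Work.** For width $w$, the worst-case size of a smallest hypothesis lies between levels $\lfloor w/2\rfloor-2$ and $2w+O(1)$ of the hierarchy $(F_k)$, and we have not determined the exact level. Theorem 5 applies to Horn DL-Lite, but neither our lower bound nor Lemma 13 does. Our upper bound relies on bounded width and on property (H). It therefore says nothing about observations of unbounded width, or about functional roles under the unique name assumption.
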